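# THE ANALYTIC CENTER WITH MANY PARAMETERS: COVARIANCE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The covariance of the least squares estimate obeys a bound in which the number of parameters does not appear. We ask whether the analytic center of the membership set has the same property. For deterministic regressors and independent, symmetric, unimodal noise within the prescribed bound, it does. In every dimension, its covariance is at most 16 times the expected inverse Hessian of the logarithmic barrier at the center. The proof rests on an exact identity in law, and it extends to the mixed analytic-arithmetic center. For i.i.d. noise that is only symmetric, weak persistent excitation guarantees convergence of each parameter, uniformly in the dimension, if and only if the noise attains its bound with probability zero.

## 1. INTRODUCTION

A familiar virtue of least squares is that, at a given level of excitation, the accuracy of one parameter does not depend on how many others are estimated with it. This matters most in the transient phase, when there are only a few observations per parameter.

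The **analytic center approach** of Bai, Ye and Tempo [2] is an alternative to least squares for bounded noise. Consider the system

$$y_i=q_i^T\theta+v_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\theta\in\mathbf R^m$ and $|v_i|\le\bar v\le1$. Throughout, the regressors are deterministic and $S_n=\sum_i q_iq_i^T$ is nonsingular. The membership set and its analytic center are

$$\Omega_n=\bigcap_{i=1}^n\{\hat\theta:|y_i-q_i^T\hat\theta|<1\},\qquad \theta_n^a=\arg\min_{\hat\theta}\sum_{i=1}^n\rho(y_i-q_i^T\hat\theta), \tag{1.2}$$

where $\rho(r)=-\ln(1-r^2)$ for $|r|<1$ and $\rho(r)=+\infty$ otherwise. With $\psi=\rho'$, the Hessian at the center is

$$H_n=\sum_{i=1}^n\psi'(y_i-q_i^T\theta_n^a)\,q_iq_i^T\ \ge\ 2S_n . \tag{1.3}$$

Bai, Fu, Tempo and Ye [1] give conditions under which $\theta_n^a\to\theta$ for fixed $m$. They propose to use the analytic center first and least squares later. Their switching time comes from the bound

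$$\mathrm{Cov}(\theta_n^{LS})\le \bar v^2S_n^{-1}, \tag{1.4}$$

which holds for independent zero mean noise and every $m$. We ask whether the analytic center, which is in use before the switch, satisfies a bound of the same form.

The closest earlier results are the following. Knight [7] finds limit laws of the analytic center for fixed $m$. Yi and Neykov [11], for regression, and Li et al. [9], for dynamic systems, obtain finite-sample bounds for the whole membership set when the noise bound is tight. Like the error bound in [1], these control a norm of the entire error. They leave open that the error of all $m$ parameters falls on one of them. Lei, Bickel and El Karoui [8] treat single coordinates of fixed-design M-estimates by Poincaré inequalities. They need a loss with bounded second derivative, which excludes barriers.

Our results are as follows. In Section 2, we show that independent, symmetric, unimodal noise gives

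$$\mathrm{Cov}(\theta_n^a)\le16\,\mathbf E(H_n^{-1})\le 8S_n^{-1} \tag{1.5}$$

for all $n$, $m$ and regressors. A faster rate follows for noise uniform on $[-1,1]$. In Section 3, the covariance bound is extended to the mixed center of [1]. In Section 4, we drop unimodality and show that each parameter still converges under weak persistent excitation, uniformly in $m$, if the noise is i.i.d., symmetric and has no atom at $\pm1$. An example in Section 5 shows that any such atom can destroy this convergence.

## 2. COVARIANCE ANALYSIS

We use two conditions.

**Condition 1:** $S_n\ge\beta nI$, where $\beta>0$ does not depend on $n$ or $m$.

**Condition 2:** The $v_i$ are independent, and each has a symmetric unimodal law on $[-\bar v,\bar v]$.

**Remark 2.1** *Condition 1 is the weak persistent excitation condition of [1]. By Khinchine's theorem [4, V.9], Condition 2 means that $v_i=a_i\xi_i$ in law, where $0\le a_i\le\bar v$, $\xi_i$ is uniform on $(-1,1)$, and all these variables are independent. Uniform, triangular and symmetrically truncated Gaussian noises are included.*

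Since $\psi(r)=2r/(1-r^2)$ and $\psi'(r)=(1-r)^{-2}+(1+r)^{-2}$, we have for $|r|<1$ and $|r^*|\le1$

$$\psi'(r)\ge2,\qquad 1\le(1-|r|)^2\psi'(r)\le2,\qquad \psi(r)(r^*-r)\le1 . \tag{2.6}$$

The plan is to replace the analytic center by another estimate that has the same law but is less sensitive to each observation. Call $\phi:\mathbf R\to(-\infty,\infty]$ *admissible* if it is lower semicontinuous, strongly convex and finite near $0$. Define

$$G_\phi(\lambda)=\arg\min_u\{\phi(u)+\lambda u\}.$$

**Lemma 2.1** *Let $(\phi_i)$ and $(\tilde\phi_i)$ be two sequences of independent random admissible functions. Suppose $G_{\phi_i}(\lambda)$ and $G_{\tilde\phi_i}(\lambda)$ have the same law for each $i$ and each fixed $\lambda$. Then, for every $b\in\mathbf R^m$, the minimizers of $\sum_i\phi_i(q_i^Te)-b^Te$ and $\sum_i\tilde\phi_i(q_i^Te)-b^Te$ have the same law.*

For $m=1$ this is essentially Huber's monotonicity argument [6]. Replacing one term at a time is a device from McDiarmid's percolation comparisons [10].

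**Proof:** It suffices to replace one function $\phi_j$, with $q_j\ne0$, while the others are held fixed. Let $g(u)$ be the minimum of $\sum_{i\ne j}\phi_i(q_i^Te)-b^Te$ subject to $q_j^Te=u$. Then $g$ is convex and finite near $0$. Because $S_n>0$, each finite minimum is attained at a unique point $e(u)$. The overall minimizer is $e(\hat u)$, where $\hat u$ minimizes $g+\phi_j$.

Let $u$ be interior to the domain of $g$, and let $\lambda$ be the right derivative of $g$ at $u$. Then

$$\hat u>u\iff G_{\phi_j}(\lambda)>u .$$

Indeed, if $\phi_j(u)<\infty$, both sides say that the right derivative of $\phi_j$ at $u$ is less than $-\lambda$. Otherwise both say that the domain of $\phi_j$ lies to the right of $u$. The replacement therefore preserves the law of $\hat u$, and hence that of $e(\hat u)$. ∎

Two theorems follow from the lemma. The first is an exact identity for uniform noise. The second, which is the main result, uses the same construction to bound the covariance.

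**Theorem 2.1** *Let the $v_i$ be independent and uniform on $[-1,1]$. Let $\theta_n^s$ minimize the objective in (1.2) over*

$$\{\hat\theta:|q_i^T(\hat\theta-\theta)|\le1-|v_i|,\ i=1,\dots,n\},$$

*the largest subset of $\overline{\Omega}_n$ symmetric about $\theta$. Then $\theta_n^a-\theta$ and $2(\theta_n^s-\theta)$ have the same law.*

**Proof:** Let $T$ be the triangle wave of period 4 with $T(x)=x$ on $[-1,1]$ and $T(x)=2-x$ on $[1,3]$. Let $\mathrm{sat}_d$ denote projection onto $[-d,d]$. Checking the cases $|2\xi-r|\le1$ and $|2\xi-r|>1$ gives

$$T(2\xi-r)-r=2\,\mathrm{sat}_{1-|\xi|}(\xi-r),\qquad |\xi|,|r|<1 . \tag{2.7}$$

If $\xi$ is uniform on $(-1,1)$, then $2\xi-r$ is uniform over a full period. So $T(2\xi-r)$ is uniform on $[-1,1]$ for each fixed $r$.

Take $\phi_i(u)=\rho(v_i-u)$. Take $\tilde\phi_i(u)=2\rho(v_i-u/2)$ for $|u|\le2(1-|v_i|)$, and $+\infty$ elsewhere. At $\lambda=\psi(r)$ we have $G_{\phi_i}=v_i-r$ and, by (2.7), $G_{\tilde\phi_i}=T(2v_i-r)-r$. Lemma 2.1 applies. ∎

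**Theorem 2.2** *Suppose Condition 2 holds, and put $K=32\bar v^2/(1+\bar v)\le16$. For $c\ne0$ let $t=c^T(\theta_n^a-\theta)$. Then every odd $C^1$ function $g$ satisfies*

$$\mathbf E\,g(t)^2\le K\,\mathbf E\big[g'(t)^2\,c^TH_n^{-1}c\big]. \tag{2.8}$$

*In particular, $\theta_n^a$ is unbiased,*

$$\mathrm{Cov}(\theta_n^a)\le K\,\mathbf E(H_n^{-1})\le\tfrac K2S_n^{-1}, \tag{2.9}$$

*and for $x>0$,*

$$\mathrm{Prob}\Big\{|t|\ge x\sqrt{c^TS_n^{-1}c}\Big\}\le6\exp(-x/2). \tag{2.10}$$

**Proof:** Condition on the $a_i$ of Remark 2.1. Both $t$ and $H_n^{-1}$ are bounded continuous functions of $v\in(-1,1)^n$, so we may assume that all $a_i<1$.

*Step 1: a folded problem.* The function

$$U_i(r)=a_iT(2\xi_i-r)-r,\qquad |r|<1,$$

is piecewise linear with slopes $-(1\pm a_i)$. Its range is an open interval containing $0$. Define $\tilde\phi_i$ on this interval by $\tilde\phi_i(0)=0$ and $\tilde\phi_i'(U_i(r))=-\psi(r)$, and put $\tilde\phi_i=+\infty$ elsewhere. Then $\tilde\phi_i''\ge1$ almost everywhere, and $\tilde\phi_i$ tends to infinity at the ends of the interval. Thus $\tilde\phi_i$ is admissible, and $G_{\tilde\phi_i}(\psi(r))=U_i(r)$ has the law of $v_i-r$.

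Let $e(\tau)$ and $\tilde e(\tau)$ minimize, respectively,

$$\sum_i\rho(v_i-q_i^Te)-\tau c^Te\qquad\text{and}\qquad\sum_i\tilde\phi_i(q_i^Te)-\tau c^Te .$$

By Lemma 2.1, $t(\tau)=c^Te(\tau)$ and $\tilde t(\tau)=c^T\tilde e(\tau)$ have the same law for every $\tau$. The point $\tilde e$ is the unique solution of

$$q_i^T\tilde e=a_iT(2\xi_i-r_i)-r_i,\qquad \sum_i\psi(r_i)q_i+\tau c=0,\qquad |r_i|<1. \tag{2.11}$$

The folded objective is uniformly strongly convex, and its gradient is locally Lipschitz in $(\xi,e)$. Hence $\tilde e$ is locally Lipschitz in $\xi$.

Put $\tau=0$ and $X(\xi)=g(\tilde t)$. By (2.11), $X(-\xi)=-X(\xi)$. Let $X^{(j)}$ be $X$ with the sign of $\xi_j$ reversed. Given all $|\xi_i|$, the variable $X$ has mean zero, so the Efron–Stein inequality for independent signs [3, Ch. 3] gives

$$\mathbf EX^2\le\tfrac14\sum_j\mathbf E(X-X^{(j)})^2 . \tag{2.12}$$

*Step 2: reversing one sign.* Fix $j$ and all $\xi_i$ with $i\ne j$. For $x\in[-1,1]$, consider (2.11) with $T(2\xi_j-r_j)$ replaced by $x$. This system has a unique solution, since it corresponds to the $j$th loss $\rho(a_jx-u)$. Call its $j$th residual $r(x)$.

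In this system, $\psi(r_j)q_j$ is the gradient of the sum of the other losses. That gradient is monotone, so the increments of $r(x)$ and of $q_j^Te=a_jx-r(x)$ never have opposite signs. Hence $r(x)$ is nondecreasing and $a_j$-Lipschitz, and

$$z(x)=\frac{x+r(x)}2,\qquad \omega(x)=\frac{x-r(x)}2$$

are continuous and strictly increasing.

For any $\xi_j$, the solution of (2.11) is the solution at $x=T(2\xi_j-r_j)$. For $\xi_j=z(x)$, it is the solution at $x$. Thus $I_j=z([-1,1])$ is exactly the set of $\xi_j$ for which $|2\xi_j-r_j|\le1$, with equality only at its two endpoints. Since $r=z-\omega$, (2.7) shows that the $x$ belonging to $\xi_j$ satisfies

$$\omega(x)=\mathrm{sat}_{1-|\xi_j|}\big(\omega(x)+\xi_j-z(x)\big). \tag{2.13}$$

Let $x_1\le x_2$ be the two values belonging to $\xi_j=\pm s$, where $0<s<1$. If $x_1<x_2$, then

$$-(1-s)\le\omega(x_1)<\omega(x_2)\le1-s .$$

So there is no saturation from below at $x_2$ and none from above at $x_1$. By (2.13), $z(x_2)\le s$ and $z(x_1)\ge-s$. On $[x_1,x_2]$ we therefore have

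$$|z|\le s\le1-|\omega|\le|z|+1-|r| .$$

Regard $d=1-|r|$ as a function of $z\in I_j$, and $X$ as a function of $\xi_j$. In all cases,

$$|X(s)-X(-s)|=|X(z(x_2))-X(z(x_1))|\le\int_{I_j}\mathbf 1\{|z|\le s\le|z|+d(z)\}\,|X'(z)|\,dz .$$

For $\zeta\ge0$, the one-sided maximal function $\zeta^*(z)=\sup_{d>0}d^{-1}\int_z^{z+d}\zeta$ satisfies $\|\zeta^*\|_2\le2\|\zeta\|_2$ [5]. Hence, for $\zeta$ supported in $[0,1]$,

$$\int_0^1\zeta(s)|X(s)-X(-s)|\,ds\le\int_{I_j}\zeta^*(|z|)\,d(z)\,|X'(z)|\,dz\le2\sqrt2\,\|\zeta\|_2\Big(\int_{I_j}d^2X'^2\Big)^{1/2}.$$

Take the supremum over $\|\zeta\|_2=1$. Since $d^2\le2/\psi'(r_j)$ by (2.6), and $\xi_j$ has density $1/2$, we obtain

$$\tfrac14\mathbf E(X-X^{(j)})^2\le8\,\mathbf E\Big[\mathbf 1\{\xi_j\in I_j\}\frac{(\partial X/\partial\xi_j)^2}{\psi'(r_j)}\Big]. \tag{2.14}$$

*Step 3: summation.* By Step 2 and Fubini's theorem, almost surely no $2\xi_i-r_i$ is a corner of $T$. Put

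$$\epsilon_i=T'(2\xi_i-r_i)=\pm1,\qquad h_i=\frac{\psi'(r_i)}{1+a_i\epsilon_i},\qquad \tilde H=\sum_ih_iq_iq_i^T .$$

Implicit differentiation of (2.11) gives

$$\frac{\partial\tilde t}{\partial\xi_j}=2a_j\epsilon_jh_j\,q_j^T\tilde H^{-1}c,\qquad \frac{\partial\tilde t}{\partial\tau}=c^T\tilde H^{-1}c=\sum_jh_j(q_j^T\tilde H^{-1}c)^2 .$$

On $I_j$ we have $\psi'(r_j)=(1+a_j)h_j$. The right side of (2.14) is therefore at most

$$\frac{32a_j^2}{1+a_j}\,\mathbf E\big[g'(\tilde t)^2h_j(q_j^T\tilde H^{-1}c)^2\big]. \tag{2.15}$$

Summing in (2.12) yields $\mathbf Eg(\tilde t)^2\le K\,\mathbf E[g'(\tilde t)^2\,\partial\tilde t/\partial\tau]$.

*Step 4: return to the analytic center.* Let $\Gamma'=g'^2$. By Step 1, $\mathbf E\Gamma(\tilde t(\tau))=\mathbf E\Gamma(t(\tau))$ for all $\tau$. Both $t$ and $\tilde t$ are bounded, and strong convexity makes them Lipschitz in $\tau$ with a deterministic constant. We may therefore differentiate under the expectations at $\tau=0$. Since $\partial t/\partial\tau=c^TH_n^{-1}c$ there, (2.8) follows.

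Unbiasedness follows from symmetry, and $g(t)=t$ gives (2.9). Finally, let $\sigma^2=c^TS_n^{-1}c$ and $g(t)=\sinh(t/4\sigma)$. Then (2.8) gives $\mathbf Eg^2\le\frac12(1+\mathbf Eg^2)$, so $\mathbf E\cosh(t/2\sigma)\le3$. Markov's inequality gives (2.10). ∎

**Remark 2.2** *Under Conditions 1 and 2, each parameter has variance at most $8/(\beta n)$, even if $m$ is proportional to $n$. Also, $(c^TH_n^{-1}c)^{1/2}$ is the half-width, in a unit direction $c$, of the Dikin ellipsoid $\{\hat\theta:(\hat\theta-\theta_n^a)^TH_n(\hat\theta-\theta_n^a)<1\}$. This ellipsoid lies inside $\Omega_n$ and need not contain $\theta$. Nevertheless, in every direction, the root mean square error is at most four times its root mean square half-width.*

The first inequality in (2.9) also captures the gain from a tight noise bound.

**Corollary 2.1** *Let the $v_i$ be independent and uniform on $[-1,1]$. Put $\mu=\max_iq_i^TS_n^{-1}q_i$ and $\ell=2+\ln n$. Then, for an absolute constant $C$,*

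$$\mathrm{Cov}(\theta_n^a)\le C\mu\ell^2S_n^{-1}. \tag{2.16}$$

**Proof:** Change coordinates so that $S_n=I$, and note that $\mu\ge1/n$. Put $\gamma=\|H_n^{-1}\|\le1/2$ and $\eta=\max_i|q_i^T(\theta_n^a-\theta)|$. Write $\|\cdot\|_\ell$ for the $L^\ell$ norm. Apply (2.8) with $g(t)=t|t|^{\ell/2-1}$ and $c=q_i$. Hölder's inequality gives $\|q_i^T(\theta_n^a-\theta)\|_\ell\le2\ell\sqrt{\mu\|\gamma\|_\ell}$. Since $n^{1/\ell}<3$,

$$\|\eta\|_\ell\le6\ell\sqrt{\mu\|\gamma\|_\ell}.$$

Let $S(\delta)$ be the sum of $q_iq_i^T$ over those $i$ with $1-|v_i|\le\delta$. Its mean is $\delta I$. The matrix Chernoff bound [12] gives

$$\mathrm{Prob}\{\lambda_{\min}(S(\delta))\le\delta/2\}\le m\exp(-\delta/8\mu).$$

Put $\delta_0=24\mu\ell^2$. Outside an event of probability at most $n^2\exp(-3\ell^2)\le\mu^\ell$, we have $S(\delta)\ge\delta I/2$ for all $\delta=2^{-k}\in[\delta_0,1]$.

Work outside that event, and let $x=\max(\eta,\delta_0)$. If $x\le1$, choose such a $\delta$ in $[x,2x)$. Every observation counted in $S(\delta)$ has its residual within $2\delta$ of $\pm1$. By (2.6), $H_n\ge S(\delta)/4\delta^2$, so $\gamma\le16x$. This is trivially true if $x>1$. Consequently,

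$$\|\gamma\|_\ell\le96\ell\sqrt{\mu\|\gamma\|_\ell}+385\mu\ell^2 .$$

Thus $\mathbf E\gamma\le\|\gamma\|_\ell\le10^4\mu\ell^2$, and (2.9) completes the proof. ∎

For this noise, if Condition 1 holds and $\mu=O(m/n)$, each parameter has root mean square error $O(\sqrt m\,\ln n/n)$. For comparison, the Euclidean bound of [11] for standard Gaussian regressors has order $m\ln m/n$.

## 3. EXTENSION TO THE MIXED APPROACH

The mixed center $\theta_n^m$ of [1] minimizes $\sum_i\rho_i(y_i-q_i^T\hat\theta)$, where

$$\rho_i(r)=w_i^a\rho(r)+w_i^{LS}r^2 .$$

The weights are deterministic and nonnegative, and no constraint is imposed when $w_i^a=0$. Scale the weights so that $w_i=w_i^a+w_i^{LS}\le1$.

**Theorem 3.1** *Suppose Condition 2 holds and $W_n=\sum_iw_iq_iq_i^T$ is nonsingular. Then $\theta_n^m$ is unbiased and*

$$\mathrm{Cov}(\theta_n^m)\le\tfrac K2W_n^{-1}. \tag{3.17}$$

**Proof:** Discard the terms with $w_i=0$, and repeat the proof of Theorem 2.2 with $g(t)=t$. Fatou's lemma allows the reduction to $a_i<1$.

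If $w_j^a>0$, then $\rho_j$ is an even, strongly convex barrier with $(1-|r|)^2\rho_j''\le2$. So (2.14) and (2.15) hold with $\rho_j'$ in place of $\psi$.

If $w_j^a=0$, leave that term unfolded, with $v_j=a_j\xi_j$. Then $h_j=2w_j\le2$ and $\partial\tilde t/\partial\xi_j=a_jh_jq_j^T\tilde H^{-1}c$. From $(X(s)-X(-s))^2\le2s\int_{-1}^1X'^2$ we get

$$\tfrac14\mathbf E(X-X^{(j)})^2\le\tfrac12\mathbf E(\partial X/\partial\xi_j)^2,$$

which is again at most (2.15).

Steps 3 and 4 now bound the covariance by $K$ times the expected inverse Hessian. That Hessian is at least $2W_n$. ∎

Every deterministic schedule with $w_i=1$ thus has covariance at most $8S_n^{-1}$. Letting all $w_i^a\downarrow0$ and using Fatou's lemma gives the same bound for least squares constrained to $\overline\Omega_n$.

## 4. CONVERGENCE WITHOUT UNIMODALITY

For i.i.d. symmetric noise, we can say exactly when the individual parameters converge uniformly in the dimension.

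**Theorem 4.1** *Let the $v_i$ be i.i.d. and symmetric on $[-1,1]$, and let $p=\mathrm{Prob}\{|v_1|=1\}$. If $p=0$, there is a sequence $\varepsilon_n\to0$, depending only on the noise law, such that for all $m$ and all regressors*

$$\mathbf E(\theta_n^a-\theta)(\theta_n^a-\theta)^T\le\varepsilon_n\,nS_n^{-1}. \tag{4.18}$$

*Under Condition 1, the right side is at most $(\varepsilon_n/\beta)I$.*

*Conversely, if $p>0$, there are dimensions $m_n$ and regressors with $S_n=nI$ such that, with probability tending to one, $\Omega_n$ is nonempty and the first coordinate of $\theta_n^a-\theta$ exceeds $\sqrt p/5$ in absolute value.*

**Proof:** The converse is proved in Section 5, so let $p=0$. Put $V=\{(q_i^Te)_i:e\in\mathbf R^m\}$ and $\hat u_i=q_i^T(\theta_n^a-\theta)$. Since $\|\hat u\|\le2\sqrt n$, it suffices to show that $b^T\hat u/\sqrt n\to0$ in probability, uniformly over $V$ and unit vectors $b\in\mathbf R^n$.

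Fix $0<\varepsilon<1$, and choose $a<1$ with $\mathrm{Prob}\{|v_1|>a\}<\varepsilon$. With probability tending to one, $B=\{i:|v_i|>a\}$ has at most $\varepsilon n$ elements. Condition on such a $B$. The $v_i$ remain independent and symmetric.

*Step 1: observations near the bound.* Let $u^*$ minimize

$$F(u)=\sum_{i\notin B}\rho(v_i-u_i)+\sum_{i\in B}u_i^2$$

over $u\in V$, subject to $|v_i-u_i|\le1$ for $i\in B$. Put $r=v-\hat u$ and $r^*=v-u^*$. The vector $(\psi(r_i))_i$ is orthogonal to $V$. Strong convexity and (2.6) therefore give

$$\|\hat u-u^*\|^2\le F(\hat u)-F(u^*)\le\sum_{i\in B}\big[\psi(r_i)(r_i^*-r_i)+\hat u_i^2\big]\le5\varepsilon n . \tag{4.19}$$

For the loss $u^2$ restricted to $[v_i-1,v_i+1]$, the value $G(\lambda)$ is $\min(-\lambda/2,1+v_i)$ if $\lambda\le0$, and $-\min(\lambda/2,1-v_i)$ otherwise. By symmetry and Lemma 2.1, the law of $u^*$ is unchanged if the constraints are replaced by $|u_i|\le1+v_i$ for $i\in B$. Make this replacement, and condition on these $v_i$. Now $u^*$ minimizes $F$ over the fixed symmetric convex set

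$$D=\{u\in V:\|u\|_\infty\le2,\ |u_i|\le1+v_i\text{ for }i\in B\}.$$

*Step 2: truncating the barrier.* For $i\notin B$, let $\lambda_i=\psi(v_i-u_i^*)$. Optimality in the direction of $0\in D$ gives $\sum\lambda_iu_i^*\ge0$. Each term is at most 1 by (2.6). If $|\lambda_i|>L_0=\psi((1+a)/2)$, the term is at most $-|\lambda_i|(1-a)/2$. Hence

$$\sum_{|\lambda_i|>L_0}|\lambda_i|\le An,\qquad A=2/(1-a). \tag{4.20}$$

For $L\ge L_0$, let $\rho_L$ equal $\rho$ where $|\psi|\le L$, continued as a $C^1$ function with second derivative 2. Then $|\rho_L'|\le L+6$ on $[-3,3]$. Define $F_L$ like $F$, with $\rho_L$ in place of $\rho$.

Let $\nu=\nabla F_L(u^*)-\nabla F(u^*)$. The entry $\nu_i$ vanishes unless $|\lambda_i|>L$, and then it lies between $0$ and $\lambda_i$. So $\nu^Tu^*\le0$, and for $u\in D$,

$$F_L(u)-F_L(u^*)\ge\nu^T(u-u^*)\ge\nu^Tu .$$

With $L'>L$ and $J=\{i:|\lambda_i|>L'\}$, this gives

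$$F_L(u^*)\le\min_{u\in D,\ u_J=0}F_L(u)+2\sum_{L<|\lambda_i|\le L'}|\lambda_i| . \tag{4.21}$$

*Step 3: uniform concentration.* We claim that there is $\eta(L)>0$, depending only on $L$ and $\varepsilon$, such that with probability tending to one uniformly,

$$\min_{u'\in D,\ u'_J=0}F_L(u')\le F_L(u)-(b^Tu)^2+\varepsilon n \tag{4.22}$$

for all $u\in D$ and all index sets $J$ with $|J|\le\eta(L)n$.

The function $\Psi(u)=F_L(u)-(b^Tu)^2$ is convex. On $D$ it is $(L+10)n$-Lipschitz in $\|\cdot\|_\infty$. Fix $J$, and put

$$\Pi u=(b^Tu,u_J),\qquad Z(x)=\min\{\Psi(u):u\in D,\ \Pi u=x\}.$$

Then $\mathbf EZ$ is convex and even on $\Pi D$, so $\mathbf EZ(x)\ge\mathbf EZ(0)$. Changing one $v_i$ changes $Z(x)$ by at most $2(L+6)$. The bounded differences inequality [3, Theorem 6.2] gives

$$\mathrm{Prob}\{|Z(x)-\mathbf EZ(x)|>\varepsilon n/3\}\le2\exp\Big(-\frac{\varepsilon^2n}{18(L+6)^2}\Big).$$

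Let $\delta=\varepsilon/(12(L+10))$. In the norm whose unit ball is $\Pi D$, that ball has a $\delta$-net $\mathcal N$ with at most $(3/\delta)^{|J|+1}$ points. For each $u\in D$ there is $u'\in D$ with $\Pi(u+\delta u')\in\mathcal N$. The point $u''=(u+\delta u')/(1+\delta)$ lies in $D$ and satisfies $\|u''-u\|_\infty\le4\delta$.

If $\eta(L)$ is small enough, a union bound controls $Z$ at $0$ and on $\mathcal N/(1+\delta)$, simultaneously for all $|J|\le\eta(L)n$. On that event,

$$\Psi(u)\ge Z(\Pi u'')-\varepsilon n/3\ge Z(0)-\varepsilon n .$$

Since $Z(0)$ is at least the left side of (4.22), the claim follows.

*Step 4: choosing the level.* Define $L_{k+1}=\max(2L_k,A/\eta(L_k))$ for $0\le k<\lceil A/\varepsilon\rceil$. With probability tending to one, (4.22) holds at all these levels.

By (4.20), there is a $k$ for which the $|\lambda_i|$ lying in $(L_k,L_{k+1}]$ sum to at most $\varepsilon n$. Also by (4.20), at most $\eta(L_k)n$ of the $|\lambda_i|$ exceed $L_{k+1}$. Combining (4.21) and (4.22) gives $(b^Tu^*)^2\le3\varepsilon n$. The original $u^*$ has the same law, so (4.19) gives $|b^T\hat u|\le4\sqrt{\varepsilon n}$ with probability tending to one. Since $\varepsilon$ is arbitrary, (4.18) follows. ∎

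**Remark 4.1** *In [1], the membership set is slightly enlarged before the analysis, so that $\bar v<1$. For i.i.d. symmetric noise, any fixed enlargement forces $p=0$ and so gives (4.18). We do not determine the best rate $\varepsilon_n$ for laws that are not unimodal.*

## 5. EXAMPLE OF NONCONVERGENCE

We now prove the converse part of Theorem 4.1. Observations with $|v_i|=1$ push the center away from $\theta$. The example directs their combined push onto one parameter.

**The regressors.** For large $n$, let

$$N=\lfloor pn/3\rfloor,\quad J=\lfloor n^{2/3}\rfloor,\quad L=\lfloor n^{1/4}\rfloor,\quad M=n-N-JL .$$

Let $\Lambda$ be a set of $J$ consecutive integers centered as nearly as possible at $pM/2$. Divide the observations after the first $M$ into a block $0$ of size $N$, and a block $l$ of size $L$ for each $l\in\Lambda$. Write $\langle u\rangle_l$ for the mean of $u$ over block $l$.

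For $R>1$, let $V_R$ consist of all $u\in\mathbf R^n$ for which there are a number $t$ and a polynomial $P(x)=\sum_{l=0}^{\max\Lambda}b_lx^l$ with

$$u_i=P(i)\quad(i\le M),\qquad \langle u\rangle_0=t,\qquad \langle u\rangle_l=R^lb_l-t\quad(l\in\Lambda).$$

The functional $u\mapsto t$ on $V_R$ is nonzero and has norm at most $N^{-1/2}$. As columns of the regressor matrix, take an orthogonal basis of $V_R$ with vectors of length $\sqrt n$, the first of them orthogonal to $\{t=0\}$. Then $S_n=nI$, and the first coordinate of the parameter error satisfies

$$|e_1|\ge|t|\sqrt{N/n}. \tag{5.23}$$

**A likely event.** Let $B=\{i\le M:|v_i|=1\}$, and let $k$ be the number of sign changes in $(v_i)_{i\in B}$. Given a nonempty $B$, the number $k$ is binomial with parameters $|B|-1$ and $1/2$. By Hoeffding's inequality, with probability tending to one,

$$|B|\ge1.5N,\qquad k\in\Lambda,\qquad |\langle v\rangle_l|\le0.05\ \text{ for every block}. \tag{5.24}$$

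Fix $n$ and a noise vector satisfying (5.24).

**The limit $R\to\infty$.** By convexity, the residuals at the center are constant on each block. So only $t$ and the $b_l$ need be considered. Use as variables $t$, the polynomial $\pi(x)=R^k\sum_{l\le k}b_lx^l$, and $z_l=R^lb_l$ for $l>k$.

For $i\in B$ we have $\rho(v_i-u)=-\ln(2v_iu-u^2)$. Hence, after constants are subtracted, the objective converges to

$$F_\infty=-\sum_{i\in B}\ln(v_i\pi(i))+N\rho(\langle v\rangle_0-t)+L\sum_{l\in\Lambda}\rho(\langle v\rangle_l+t-z_l),$$

uniformly on compact subsets of the domain of $F_\infty$. Here $z_l=0$ for $l<k$, and $z_k$ is the coefficient of $x^k$ in $\pi$.

The domain is nonempty. Take $t=0$, take $z_l=0$ for $l>k$, and let $\pi$ be a small polynomial of the right sign with one root at each sign change.

The domain is also bounded. The barrier terms bound $t$ and all $z_l$. Choose points $x_0<\dots<x_k$ of $B$ at which the signs alternate. In the interpolation formula

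$$z_k=\sum_{j=0}^k\frac{\pi(x_j)}{\prod_{i\ne j}(x_j-x_i)},$$

all terms have the same sign. This bounds each $\pi(x_j)$, and hence $\pi$.

Thus $F_\infty$ is a strictly convex barrier on a bounded domain, and it has a unique minimizer. For large $R$ the set $\Omega_n$ is nonempty. By convexity, the analytic centers converge to that minimizer in the new variables.

**The error.** Put $r_k=\langle v\rangle_k+t-z_k$ at the minimizer. The residuals of the blocks $l>k$ vanish there. Stationarity under scaling of $\pi$, and stationarity in $t$, give

$$|B|=-z_kL\psi(r_k),\qquad L\psi(r_k)=N\psi(\langle v\rangle_0-t)-L\sum_{l\in\Lambda,\ l<k}\psi(\langle v\rangle_l+t).$$

Suppose $|t|\le0.35$. Then $|z_k|\le1.4$. Since $\psi(0.4)<1$, we obtain $|B|\le1.4(N+JL)$. This contradicts (5.24) for large $n$, because $JL=o(N)$. Hence $|t|>0.35$.

By Fatou's lemma, there is a deterministic $R=R(n)$ for which, with probability tending to one, $\Omega_n$ is nonempty and its center has $|t|>0.35$. Since $0.35/\sqrt3>1/5$, (5.23) gives $|e_1|>\sqrt p/5$ for large $n$. ∎

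Two consequences are worth noting. First, least squares estimates the same parameter with variance at most $1/n$. The analytic center has a symmetric error law, yet it stays a fixed distance from the true value. Secondly, by continuity of the center in $v$, the example persists for the noise $a_nv_i$ when $a_n<1$ is close enough to 1. So without unimodality, (1.5) cannot hold with any absolute constants, even for noise strictly inside the bound.
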